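# Collaborative Learning under Unrestricted Strategic Behavior: Exact Equilibria with Optimal Regret in Principal-Agent Bandit Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-cooperative Game Theory, Linear Bandits, Multi-Agent Learning, Market Scoring Rules

## Summary

Agents who pool bandit data learn faster, but each would like the others to do the exploring. Krishnamurthy, Agarwal, Subramanian and Nickel (2026) showed that monetary penalties deter two kinds of cheating: exploring less in every direction, and adding a constant to a correctly computed estimate. We remove this restriction. Our agents may play any arms and send any reports, including fabricated data.

## Contribution(s)

1. We give a budget-balanced mechanism with an exact Nash equilibrium against all deviations. With $M$ agents, it retains the $\sqrt M$-fold reduction in regret on every instance.
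   Context: The earlier equilibrium theorem assumes that misreports do not depend on the data.
2. We bound the social regret of every equilibrium in which the agents' audits are unbiased. If the principal can pull two arms itself, the bound holds in every equilibrium.
   Context: Other equilibria had been analysed only for one communication event.
3. We give an explicit truthful algorithm whose regret plus penalty meets the collaborative rate even if all the data shared by others are false.
   Context: This also requires unbiased audits or the principal's two pulls.

## Abstract

We study $M$ strategic agents who play a $d$-dimensional linear bandit for $T$ steps. A principal pools their reports and levies penalties, but observes neither arms nor rewards. The known equilibrium guarantee for this problem covers a restricted family of deviations. We design a mechanism that has an exact Nash equilibrium when agents may use arbitrary adaptive, randomized strategies for both arm play and reporting. The mechanism needs no prior and no trusted data, and its penalties always sum to zero. In this equilibrium, prior-free agents with common action sets each have zero expected penalty and expected regret
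$$O\big(d\sqrt{T\log(MT)/M}+d\log(MT)\big)$$
on every instance. The corresponding bound on social regret holds when action sets are private and differ across agents. Two arm pulls by the principal extend it to all Nash equilibria.

## 1 Introduction

When $M$ agents face the same linear bandit, sharing observations lowers per-agent regret from $\tilde O(d\sqrt T)$ to $\tilde O(d\sqrt{T/M})$ (Wang et al., 2019). Sharing also invites free-riding, because an agent who sees the exploration of others has little need to explore (Jung et al., 2020).

Krishnamurthy et al. (2026) address this with a principal who compares the agents' estimates and fines discrepancies. Their Theorem 1 makes honesty a Nash equilibrium, and their Theorem 2 gives the collaborative regret rate there. Their Assumption 2, however, obliges even a deviating agent to compute her least-squares estimate correctly. She may only add a bias that is independent of the data. Their analysis also takes under-exploration to mean a design matrix that is smaller in every direction.

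These conditions leave out natural ways to cheat. An agent might skip only the costly directions, shrink her report towards the pooled estimate, or simulate the rewards of arms she never played. The authors leave richer manipulations to future work.

> **Research Question.** *Does the full benefit of collaboration survive in equilibrium when nothing restricts what an agent plays or reports?*

We show that it does. Our principal pays each agent for the amount by which her reports improve a pooled estimate. It measures that improvement using rare audits carried out by other agents.

### 1.1 Our contributions

We introduce a principal protocol, PoolPay, and an agent protocol, SafeHon.

**A. Exact equilibrium against all deviations.** PoolPay has a Nash equilibrium over the full strategy space (Theorem 1). The same mechanism serves worst-case agents and Bayesian agents whose priors it does not know. We require only that their beliefs keep a small weight on all parameters.

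**B. Optimal regret at equilibrium.** For prior-free agents with common action sets, the collaborative rate holds for each agent and each parameter, with zero expected penalty (Theorem 2). In a direct version of the mechanism, obeying recommendations and reporting truthfully is an exact equilibrium (Corollary 1).

**C. All equilibria.** Every equilibrium with unbiased audits has small social regret, even with heterogeneous action sets. Two pulls by the principal remove the qualification (Theorem 3).

**D. Protection for a truthful agent.** SafeHon bounds an agent's regret plus penalty whatever data the others upload (Theorem 4).

Our equilibrium comes from a fixed-point theorem, whereas the earlier one is explicit. It is also defined by worst-case or Bayesian cost rather than separately for each parameter. Proposition 1 shows that some such criterion is unavoidable once all deviations are allowed.

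### 1.2 Related Work

**Strategic agents.** The closest work is Krishnamurthy et al. (2026). Barnea et al. (2026) sustain collaboration without money, assuming a common prior and verifiable arms and rewards. Pavamana & Singh (2026) price information but assume that every observation is shared. Chen et al. (2023) allow fabrication in one-shot mean estimation, and we follow them in judging prior-free strategies by worst-case cost. With a known prior, the team mechanism of Athey & Segal (2013) makes a Bayes-optimal policy an equilibrium. It does not bound regret at each parameter or in other equilibria.

| Work | Data unverifiable? | Prior-free? | Deviations |
|---|---|---|---|
| Wang et al. (2019) | n/a | ✓ | none |
| Barnea et al. (2026) | ✗ | ✗ | any that forge no data |
| Krishnamurthy et al. (2026) | ✓ | ✓ | restricted |
| This work | ✓ | ✓ | all |

**Markets for information.** Paying for improvements in a score, so that payments telescope, is Hanson's (2003) market scoring rule. Abernethy & Frongillo (2011) apply it to learning, and Abernethy et al. (2014) to exponential families. Settling against other agents' reports is the idea of peer prediction (Miller et al., 2005). In our setting the traders acquire information by incurring regret, and the data needed for settlement must also be elicited.

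**Tools.** SafeHon uses the log-determinant barrier of Foster et al. (2020) and the determinant-doubling rule of Abbasi-Yadkori et al. (2011). Lemma 3 is a least-squares energy bound of the kind studied by Hassibi & Kailath (2001). Our existence proof adapts distributional strategies (Milgrom & Weber, 1985). Summing individual guarantees to control all equilibria is standard in price-of-anarchy analysis (Roughgarden, 2015).

## 2 Setting & Preliminaries

**Communication setup.** There are $M\ge4$ agents, who communicate only with a trusted principal. For fewer agents, collaboration changes the regret rate only by a constant.

**Multi-agent linear bandit setting.** Let $\Theta$ be the closed unit ball of $\mathbb R^d$. At time $t\in[T]$, agent $a$ privately sees a nonempty compact set $\mathcal X_{a,t}\subseteq\Theta$. She plays $x_{a,t}\in\mathcal X_{a,t}$ and observes $y_{a,t}=\langle x_{a,t},\theta\rangle+\eta_{a,t}$. The parameter $\theta\in\Theta$ is unknown, and the noises are i.i.d. $\mathcal N(0,1)$. Her regret is
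$$R_a=\sum_{t=1}^T\max_{x\in\mathcal X_{a,t}}\langle x-x_{a,t},\theta\rangle\in[0,2T].$$

The *schedule* $(\mathcal X_{a,t})_{a,t}$ is chosen before play from an arbitrary finite family. In every schedule, all agents begin with the same known set $\mathcal X_1$, which contains a basis $v_1,\dots,v_d$ of $\mathbb R^d$. The protocols of Section 3 use nothing else about the family. An *instance* $\omega$ consists of a parameter and a schedule. We write $\|z\|_S^2=z^\top Sz$.

**Strategic agent.** A *strategy* is any measurable, possibly randomized rule that chooses arms and messages from what the agent has seen. Agents randomize independently. Agent $a$ pays a penalty $P_a$, which may be negative. She has a nonempty set $\Pi_a$ of priors over instances, and assigns to a strategy profile $\sigma$ the cost
$$J_a(\sigma)=\sup_{\pi\in\Pi_a}\mathbb E_\pi^\sigma[R_a+P_a].$$
This is the multiple-priors criterion of Gilboa & Schmeidler (1989). A singleton $\Pi_a$ describes a Bayesian agent.

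Fix any $\varepsilon\in(0,1/2]$, and let $\mu$ be the uniform distribution on $\Theta$. Let $\Pi^\varepsilon$ be the set of priors whose $\theta$-marginal $\nu$ satisfies $\nu\ge\varepsilon\mu$.

**Assumption 1 (No parameter is ruled out).** *$\Pi_a\subseteq\Pi^\varepsilon$ for every agent $a$.*

This assumption does not restrict behaviour. We call an agent *prior-free* if $\Pi_a=\Pi^\varepsilon$. Such an agent gives weight $1-\varepsilon$ to her worst instance, and $\varepsilon$ may be arbitrarily small.

### 2.1 Framework

Let $\ell=\ln(1+MT)$ and $q=\lfloor d\log_2(1+MT)\rfloor+1$. An *upload* is a claimed pair $(S,B)=(\sum xx^\top,\sum yx)$, sent with finite precision. Formally, it is an element of a finite Euclidean $L^{-3}$-net $\mathcal M$ contained in
$$\{(S,B):S\succeq0,\ \operatorname{tr}S\le T,\ \|B\|\le L\}.$$
Here $L=(dMT)^C$, with the universal constant $C$ of Lemma 2.

**Algorithm 1: Framework**

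1. The principal may privately name some agents as *auditors*, giving each an index $i\in[d]$.
2. At each time-step, every agent plays an arm and observes her reward.
3. Directly after her first reward, each auditor sends a bit $\beta$ and a vector $Z\in\mathbb R^d$. Neither is disclosed during play.
4. After any time-step, an agent may make an upload and receive a reply. She may do so at most $q$ times.
5. After time $T$, the principal levies the penalties.

Under any strategies, $O(Md^3\log(MT))$ numbers are exchanged.

**Definition 1 (Equilibrium).** *A profile $\sigma$ is a Nash equilibrium if $J_a(\sigma)\le J_a(\sigma_a',\sigma_{-a})$ for every agent $a$ and every strategy $\sigma'_a$. The game is symmetric if all $\Pi_a$ coincide and every schedule gives all agents the same action sets.*

**Definition 2 (Unbiased audits).** *A strategy audits without bias if, when its index is uniform on $[d]$, its vector $Z$ is integrable with mean $\theta$ for every $\theta\in\Theta$.*

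## 3 Our Mechanism and Algorithm

Set $\gamma=\frac15\sqrt{MT/\ell}$ and $\lambda=12\gamma$.

### 3.1 Agent Protocol

For an action set $\mathcal X$ and an estimate $\hat\theta$, let $p(\mathcal X,\hat\theta)$ be a measurably chosen distribution on $\mathcal X$ that maximizes
$$\mathbb E_p\langle x,\hat\theta\rangle+\gamma^{-1}\ln\det\mathbb E_p[xx^\top].\tag{1}$$
The determinant is taken on the span of $\mathcal X$.

**Algorithm 2: SafeHon**

1. At time 1, if given index $i$, play $v_i$ and observe $y$. Send $\beta=0$ and $Z=d\,y\,Q^{-1}e_i$, where $Q$ has rows $v_1^\top,\dots,v_d^\top$. If not an auditor, play any arm.
2. Set $W=I/M$, $\hat\theta=0$, $S=0$ and $B=0$.
3. For $t=2,\dots,T$:
   - If some $x\in\mathcal X_{a,t}$ has $\det(W+S+xx^\top)>2\det W$, call $t$ a *closing* step and play such an $x$. Otherwise play $x\sim p(\mathcal X_{a,t},\hat\theta)$.
   - Observe $y$. Add $xx^\top$ to $S$ and $yx$ to $B$.
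   - If $t$ is closing or $t=T$, upload the point of $\mathcal M$ nearest to $(S,B)$ and receive $(V,b)$. Then update
   $$m=(V+S)^{-1}(b+B),\qquad \hat\theta\leftarrow(W+S)^{-1}(W\hat\theta+Sm),\qquad W\leftarrow W+S,$$
   and reset $S$ and $B$ to zero.

The agent reports her statistics truthfully. Since others may have corrupted the pooled estimate $m$, she relies on it only in the directions she has just played. An error in those directions is one that she is paid to reduce.

### 3.2 Principal Protocol

**Algorithm 3: PoolPay**

1. Secretly order the agents uniformly at random. The first $\lfloor M/2\rfloor$ form one *pool* and the rest form another.
2. For each pool $g$, independently draw $\xi_g\sim\mathrm{Bernoulli}(1/K)$. If $\xi_g=1$, name its first two members as auditors, with independent uniform indices.
3. Keep a state $(V,b)$ for each pool, initially $(I,0)$. On an upload $(S,B)$, reply with the current state of the sender's pool, then add $(S,B)$ to that state. Process simultaneous uploads in the order of step 1.
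4. After time $T$, levy the penalties (4).

**Scores.** Define
$$s_\theta(V,b)=\tfrac12\ln\det V-\tfrac12\|\theta-V^{-1}b\|_V^2.\tag{2}$$
The *gain* $G_a$ is the total change in $s_\theta$ caused by the uploads of agent $a$.

The principal cannot evaluate (2). If the *other* pool has auditors, who sent $Z$ and $Z'$, it uses
$$\hat s(V,b)=\tfrac12\ln\det V-\tfrac12(Z-V^{-1}b)^\top V(Z'-V^{-1}b)$$
instead. Call the resulting gain $\hat G_a$. If the other pool has no auditors, set $\hat G_a=0$.

**Audit bets.** Let $u_i=v_i/\|v_i\|$. An auditor $c$ with index $i$ and fellow auditor $c'$ earns
$$A_c=K\beta_c\big(\langle u_i,Z_{c'}\rangle-1+\delta\big).\tag{3}$$
Non-auditors have $A_c=0$. Sending $\beta_c=1$ is a bet that $\theta$ lies very close to $u_i$.

**Penalties.** If $a$ belongs to pool $g$ and $h$ is the other pool, then
$$P_a=\lambda K\xi_h\Big(\frac1{|g|}\sum_{a'\in g}\hat G_{a'}-\hat G_a\Big)-A_a+\frac1{|g|}\sum_{c\in h}A_c.\tag{4}$$
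Thus $\sum_aP_a=0$ on every outcome, and $P_a$ does not depend on $Z_a$.

**Constants.** Lemma 5 supplies $\delta,\kappa\in(0,1)$, depending only on $\varepsilon$ and the basis. Let $s_{\max}$ be the maximum of $|s_\theta|$ over $\theta\in\Theta$ and the finitely many reachable states. Set
$$H=2T+8\lambda q\,s_{\max},\qquad K=4H/\kappa.$$

## 4 Results and Discussion

Throughout, write
$$\Lambda=22\,d\sqrt{T\ell/M}+2q+2.$$

**Theorem 1.** *Let the principal follow PoolPay, and let Assumption 1 hold. Then there is a Nash equilibrium $\sigma^*$, against all deviations, in which every agent audits without bias and every penalty has finite moments of all orders. If the game is symmetric, $\sigma^*$ can be taken symmetric.*

Unbiased auditing is part of the conclusion, and deviations during an audit are among those covered. For comparison, the honest penalty of Krishnamurthy et al. (2026) grows like $e^{z^2/2}$, up to polynomial factors, in a standard normal $z$. It therefore has infinite variance.

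**Theorem 2 (Regret at Equilibrium).** *Suppose the game is symmetric and the agents are prior-free. At the symmetric equilibrium of Theorem 1, for every instance $\omega$ and every agent $a$,*
$$\mathbb E_\omega[R_a]\le2\Lambda=O\Big(d\sqrt{\tfrac{T\log(MT)}M}+d\log(MT)\Big),\qquad \mathbb E_\omega[P_a]=0.$$

The first term dominates when $T\ge M\ell$. It is the rate stated by Krishnamurthy et al. (2026) for restricted agents. Summed over agents, it has the order of the lower bound $\Omega(d\sqrt{N\log(N/d)})$ for one learner with $N=MT\ge d^3$ pulls and changing action sets (Li et al., 2019, Theorem 2).

**Corollary 1 (Honesty).** *Under Assumption 1, there is a mechanism in which agents report action sets and rewards and the principal recommends arms, such that truthful reporting and obedience form a Nash equilibrium against all deviations. Regrets and penalties are distributed as under $\sigma^*$.*

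We next consider other equilibria. In *PoolPay with two pulls*, the principal names no auditors. It obtains independent vectors $Z,Z'$ by performing step 1 of SafeHon twice itself, with uniform indices, and keeps them secret. It charges $P_a=\lambda(|g|^{-1}\sum_{a'\in g}\hat G_{a'}-\hat G_a)$.

**Theorem 3 (All Nash Equilibria).** *Let the sets $\Pi_a$ be arbitrary, and allow action sets to differ across agents.*

1. *Every Nash equilibrium of PoolPay with unbiased audits has $J_a\le\Lambda$ for all $a$. It also has $\sum_a\mathbb E_\pi[R_a]\le M\Lambda$ for every $\pi\in\bigcap_a\Pi_a$. If every $\Pi_a$ contains $\Pi^\varepsilon$, then $\sum_a\mathbb E_\omega[R_a]\le2M\Lambda$ on every instance.*
2. *PoolPay with two pulls has a Nash equilibrium, and all its Nash equilibria satisfy these bounds.*

Part 2 includes agents who minimize their pure worst-case cost. The regret bounds all come from the following guarantee, which involves neither beliefs nor equilibrium.

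**Theorem 4 (Guarantee for a Truthful Agent).** *Suppose agent $a$ follows SafeHon, and the others follow arbitrary strategies that audit without bias. Then $\mathbb E_\omega[R_a+P_a]\le\Lambda$ on every instance. With two pulls, no condition on the others is needed.*

Finally, we explain the choice of equilibrium criterion and the qualification in Theorem 3.

**Proposition 1.**

1. *Consider any mechanism that does not observe the agents' arms or rewards, and any profile with integrable penalties. If $\mathbb E_\omega[R_a]>0$, then some deviation lowers $\mathbb E_\omega[R_a+P_a]$.*
2. *Fix one schedule. Every mechanism with finite message sets, bounded penalties and no data of its own has an equilibrium in which each agent learns alone.*

### 4.1 Proof sketches

**Theorem 1.** We first solve an ideal game in which scores and bets are settled at the true $\theta$. There, an auditor can profit appreciably from her bet only by playing an arm nearly parallel to $u_i$. The arms she would play for the $d$ indices therefore form a basis, from which she can construct an unbiased $Z$. Reporting it costs her nothing, and makes the real game agree with the ideal game in expectation.

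**Theorems 2 and 3.** Every agent could switch to SafeHon, so her equilibrium cost is at most $\Lambda$. Penalties cancel when costs are summed, leaving the social regret.

**Theorem 4.** A truthful upload earns, in expectation, at least a quarter of the squared error of the updated pooled estimate on the arms just played. Up to constants, these same errors bound the agent's prediction errors, which control her regret. She is therefore compensated for any regret caused by a misleading pool. Total gains in a pool are $O(d\ell)$, so her share of the bill is small.

## 5 Conclusion

Collaborative regret rates can be sustained in exact equilibrium without restricting how agents play or report. It remains open whether such an equilibrium can be computed efficiently, and how small the realized penalties can be made.

# Supplementary Materials

## A Technical Lemmas

**Lemma 1 (Gain dominates error).** *Fix $V\succ0$, $b$ and $S\succeq0$. Let $B\sim\mathcal N(S\theta,S)$ and $m=(V+S)^{-1}(b+B)$. Then*
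$$\mathbb E\big[s_\theta(V+S,b+B)-s_\theta(V,b)\big]\ge\tfrac14\mathbb E\|m-\theta\|_S^2.$$

*Proof.* Both sides are invariant under linear changes of coordinates, so take $V=I$ and $S=\operatorname{diag}(\alpha_i)$. Put $\Delta=b-\theta$ and $w_i=\alpha_i/(1+\alpha_i)$. Then $\mathbb E(m_i-\theta_i)^2=(\Delta_i^2+\alpha_i)/(1+\alpha_i)^2$. The left side equals
$$\frac12\sum_i\Big[\ln(1+\alpha_i)+\Delta_i^2-\frac{\Delta_i^2+\alpha_i}{1+\alpha_i}\Big]=\frac12\sum_i\big[-\ln(1-w_i)-w_i+w_i\Delta_i^2\big].$$
Also $\mathbb E\|m-\theta\|_S^2=\sum_i[w_i^2+w_i(1-w_i)\Delta_i^2]$. The claim follows from $-\ln(1-w)-w\ge w^2/2$. □

**Lemma 2 (Rounding).** *For a large enough universal $C$, the following holds. In Lemma 1, let $(V,b)$ be a reachable state and let $\operatorname{tr}S\le T$. Replacing $(S,B)$ by its nearest point in $\mathcal M$ changes the expected score by at most $1/(\lambda q)$.*

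*Proof.* Expand
$$s_\theta(V,b)=\tfrac12\ln\det V-\tfrac12\theta^\top V\theta+\langle\theta,b\rangle-\tfrac12b^\top V^{-1}b.$$
On $\{V\succeq I\}$, its gradient has norm at most $2(d+1+\|b\|^2)$. Rounding moves $(S,B)$ by at most
$$L^{-3}+(\|B\|-L)_+\le L^{-3}(1+\|B\|^4).$$
Along the segment between the two resulting states, the vector coordinate has norm at most $(Mq+1)L+\|B\|$. Since $\mathbb E\|B\|^6=O(T^6)$, the expected change is $O(dM^2q^2T^6/L)$. Both $q$ and $\lambda$ are bounded by fixed powers of $dMT\ge4$, so a universal $C$ suffices. □

**Lemma 3 (Learning from pooled estimates).** *Let $W_0=I/M$ and $\hat\theta_0=0$. For arbitrary $S_j\succeq0$ and $m_j\in\mathbb R^d$, define*
$$W_j=W_{j-1}+S_j,\qquad \hat\theta_j=W_j^{-1}(W_{j-1}\hat\theta_{j-1}+S_jm_j).$$
*Suppose $0\preceq S_j^-\preceq S_j$ and $S_j^-\preceq W_{j-1}$. For $\theta\in\Theta$, put $\mathcal E=\sum_j\|m_j-\theta\|_{S_j}^2$. Then*
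$$\sum_j\|\hat\theta_{j-1}-\theta\|^2_{S_j^-}\le4/M+6\mathcal E.$$

*Proof.* Let $f_j(z)=\|z\|^2/M+\sum_{k\le j}\|z-m_k\|_{S_k}^2$, with minimum $f_j^*$. Completing the square gives $f_j(z)=f_j^*+\|z-\hat\theta_j\|^2_{W_j}$. Hence
$$f_j^*-f_{j-1}^*\ge\min_z\Big(\|z-\hat\theta_{j-1}\|^2_{S_j^-}+\|z-m_j\|^2_{S_j^-}\Big)=\tfrac12\|\hat\theta_{j-1}-m_j\|^2_{S_j^-}.$$
Sum over $j$, and bound the final minimum by the value at $\theta$. This gives
$$\sum_j\|\hat\theta_{j-1}-m_j\|^2_{S_j^-}\le2(1/M+\mathcal E).$$
Now apply $\|z+z'\|_{S}^2\le2\|z\|_S^2+2\|z'\|_S^2$. □

**Lemma 4 (Exploration; cf. Foster et al., 2020).** *For $p=p(\mathcal X,\hat\theta)$, every $z\in\mathcal X$ and every $\theta$,*
$$\mathbb E_p\langle z-x,\theta\rangle\le\frac{d+1}\gamma+\frac\gamma2D^2,\qquad\text{where }D^2=\mathbb E_p\langle x,\theta-\hat\theta\rangle^2.$$

*Proof.* The case $\mathcal X=\{0\}$ is trivial. Otherwise $\Sigma=\mathbb E_p[xx^\top]$ is invertible on the span of $\mathcal X$. The derivative of (1) towards the point mass at $z$ is nonpositive, so
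$$\mathbb E_p\langle z-x,\hat\theta\rangle\le(d-\|z\|^2_{\Sigma^{-1}})/\gamma.$$
Cauchy–Schwarz and AM–GM give
$$\mathbb E_p\langle z-x,\theta-\hat\theta\rangle\le\|z\|_{\Sigma^{-1}}D+D\le(\|z\|^2_{\Sigma^{-1}}+1)/\gamma+\gamma D^2/2.$$
Add the two inequalities. □

Let $U$ have rows $u_1^\top,\dots,u_d^\top$, and let $\varsigma\in(0,1]$ be its least singular value. Put $\zeta=\varsigma/(2\sqrt d)$. For $r>0$, define
$$N_i=\Big\{x\in\Theta:\ \|x\|\ge r,\ \min_\pm\big\|\pm x/\|x\|-u_i\big\|\le\zeta\Big\}.$$

**Lemma 5 (The bet selects a direction).** *There are $\delta,\kappa,r\in(0,1)$ and $y_0>0$, depending only on $\varepsilon$ and the basis, with the following property. Let $\theta\sim\nu$ with $\nu\ge\varepsilon\mu$. Let $i\in[d]$ and $\psi(\theta)=\langle u_i,\theta\rangle-1+\delta$.*

1. *Playing $v_i$ and choosing $\beta=\mathbf 1\{y\ge y_0\}$ gives $\mathbb E[\beta\psi(\theta)]\ge\kappa$.*
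2. *Playing any $x\in\Theta\setminus N_i$ and choosing $\beta$ by any randomized function of $y$ gives $\mathbb E[\beta\psi(\theta)]\le\kappa/2$.*

*Proof.* For $z>0$, let $\operatorname{cap}(z)=\mu\{\theta:\langle w,\theta\rangle\ge1-z\}$, where $w$ is any unit vector. This number is positive. Set
$$\delta=\varepsilon\zeta^2\operatorname{cap}(\zeta^2/8)/32.$$
Note that $-2\le\psi\le\delta$. If the agent plays $x$ and bets with probability $\beta(y)$, her expected return is $\int\beta(y)F_x(y)\varphi(y)\,dy$. Here $\varphi$ is the standard normal density and
$$F_x(y)=\int\psi(\theta)\,e^{y\langle x,\theta\rangle}e^{-\langle x,\theta\rangle^2/2}\,\nu(d\theta).$$
The last exponential lies in $[1/2,1]$.

*Part 1.* Let $y\ge0$ and $\tau=y\|v_i\|$. We have $\psi\ge\delta/2$ where $\langle u_i,\theta\rangle\ge1-\delta/2$, and $\psi<0$ only where $\langle u_i,\theta\rangle<1-\delta$. Therefore
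$$F_{v_i}(y)\ge\tfrac14\delta\varepsilon\operatorname{cap}(\delta/2)\,e^{\tau(1-\delta/2)}-2e^{\tau(1-\delta)}.$$
Choose $y_0>0$ so that this is at least 1 for all $y\ge y_0$ and all $i$. Take $\kappa=\int_{y_0}^\infty\varphi$.

*Part 2, wrong direction.* Suppose $x\neq0$ and both vectors $\pm x/\|x\|$ are farther than $\zeta$ from $u_i$. Write $yx=\tau w$, where $\tau\ge0$ and $w$ is one of these vectors. Let $\mathcal D=\{\theta\in\Theta:\langle w,\theta\rangle\ge1-\zeta^2/8\}$.

Every unit vector $w'$ satisfies $\|\theta-w'\|^2\le2(1-\langle w',\theta\rangle)$ on $\Theta$. On $\mathcal D$ this gives $\|\theta-w\|\le\zeta/2$, hence $\|\theta-u_i\|\ge\zeta/2$, and hence $\psi\le\delta-\zeta^2/8\le-\zeta^2/16$. Splitting the integral over $\mathcal D$ and its complement yields
$$F_x(y)\le e^{\tau(1-\zeta^2/8)}\Big(\delta-\tfrac1{32}\zeta^2\varepsilon\operatorname{cap}(\zeta^2/8)\Big)=0.$$

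*Part 2, short arm.* Suppose $\|x\|<r$. For $|y|\le1/r$, the product of the two exponentials lies in $[e^{-3/2},e]$. Since $\int(1-\langle u_i,\theta\rangle)\,d\nu\ge\varepsilon$, we obtain $F_x(y)\le e\delta-e^{-3/2}\varepsilon\le0$. The return is therefore at most
$$\delta\Pr(|y|>1/r)\le\Pr\big(|\mathcal N(0,1)|>1/r-1\big).$$
Choose $r$ so that this is at most $\kappa/2$. □

For an auditor $c$ with index $i$, define the *ideal bet* $\bar A_c=K\beta_c(\langle u_i,\theta\rangle-1+\delta)$. Set $\bar A_c=0$ for other agents. The *ideal penalty* is
$$\bar P_a=\lambda\Big(\frac1{|g|}\sum_{a'\in g}G_{a'}-G_a\Big)-\bar A_a+\frac1{|g|}\sum_{c\in h}\bar A_c.\tag{5}$$

**Lemma 6 (Settlement).** *If all agents other than $a$ audit without bias, then $\mathbb E_\omega P_a=\mathbb E_\omega\bar P_a$ for every strategy of $a$ and every $\omega$. With two pulls, this holds for every profile, with the bet terms absent.*

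*Proof.* Fix $\omega$ and condition on the ordering. The pools exchange no information, so their histories are independent. In particular, the uploads in $g$ are independent of $\xi_h$ and of the vectors $Z,Z'$ sent in $h$.

Given $\xi_h=1$, these vectors are independent, because each is sent before its sender receives any reply. Both have mean $\theta$. Hence $\mathbb E[K\xi_h\hat s(V,b)]=s_\theta(V,b)$ for each of the finitely many states. This handles the first term of (4).

For each bet $A_c$ appearing in $P_a$, the fellow auditor $c'$ is not $a$. Given that the audit occurs, $Z_{c'}$ has mean $\theta$ and is independent of the index and bit of $c$. Thus $\mathbb EA_c=\mathbb E\bar A_c$.

With two pulls, $Z$ and $Z'$ are independent of each other and of all play. Each has mean $\sum_i\langle v_i,\theta\rangle Q^{-1}e_i=\theta$, so the same calculation applies. □

## B Proof of Theorem 1

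Consider the *ideal game*, in which no vectors $Z$ are sent and the penalties are (5).

**Step 1: A compact strategy space.** Before time $t$, an agent receives a signal $o_t$ from a finite set. The signal $o_1$ is her audit index, if any. Later signals give her current action set and any reply from the previous step. After observing $y_t$, she sends a message $c_t$ from a finite set that includes silence.

Fix a strategy and a signal sequence $o$. Let $\rho_o$ be the law of $(x_t,y_t,c_t)_{t\le T}$ when the strategy is fed $o$ and i.i.d. standard normal rewards. The family $\rho=(\rho_o)_o$ has three properties:

1. Almost surely, arms lie in the signalled sets and there are at most $q$ uploads.
2. Under $\rho_o$, the reward $y_t$ is standard normal and independent of $(x_{\le t},y_{<t},c_{<t})$.
3. The law of the first $t$ triples depends only on $o_{\le t}$.

Conversely, every family with these properties comes from a strategy: draw each $x_t$ and $c_t$ from its regular conditional law given the past. By property 3, this uses no future signal. By property 2, it reproduces $\rho_o$.

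All three properties are preserved by mixtures and weak limits. The laws are tight, since arms and messages lie in compact sets and the law of the rewards is fixed. Thus the families available to agent $a$ form a nonempty, convex, weakly compact set $\mathcal K_a$.

**Step 2: An equilibrium of the ideal game.** Fix $\omega$ and the principal's random choices. An array $(c^a)_a$ of message sequences determines each agent's signal sequence $o^a$. On the event that this array is sent, the joint law of the agents' trajectories is the product over $a$ of the measures
$$\mathbf 1\{c=c^a\}\,\mathcal L_\theta\,d\rho^a_{o^a},\qquad \mathcal L_\theta=\exp\sum_t\Big(y_t\langle x_t,\theta\rangle-\tfrac12\langle x_t,\theta\rangle^2\Big).$$
This follows by multiplying the successive conditional laws and grouping the factors by agent.

Consequently, $\mathbb E_\omega[R_a+\bar P_a]$ is a finite sum of products containing one integral per agent. Each integrand is $\mathcal L_\theta$ times a bounded continuous function of that agent's arms, her messages and $\theta$. We have $\mathcal L_\theta\le\exp\sum_t|y_t|$, and this bound is integrable with a law that does not depend on $\rho$. By truncation, each integral is jointly continuous in $(\rho,\theta)$.

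The expected cost is therefore continuous in the profile, uniformly over the compact set of instances. It is also affine in each agent's family. Taking the supremum over $\Pi_a$ shows that $J_a$ is continuous, and convex in $\rho^a$.

We use the Kakutani–Fan–Glicksberg theorem (Glicksberg, 1952): a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. Applied to best responses on $\prod_a\mathcal K_a$, it gives an equilibrium.

In a symmetric game, the random ordering makes the agents interchangeable. Apply the theorem to the correspondence sending $\rho$ to the best responses against $(\rho,\dots,\rho)$. This gives a symmetric equilibrium.

**Step 3: Auditors comply.** We claim that in any equilibrium of the ideal game, an auditor with index $i$ plays in $N_i$ almost surely.

Suppose this fails for agent $a$. Let $E$ be the event that she receives index $i$ and draws a first arm outside $N_i$. She has learned nothing about $\omega$ at that point. Thus $\Pr(E)>0$ does not depend on $\omega$, and the pair consisting of $\mathbf 1_E$ and her first arm is independent of $\omega$ under any prior.

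Modify her strategy on $E$ only. She plays $v_i$, bets when $y\ge y_0$, and continues arbitrarily. Fix $\pi\in\Pi_a\subseteq\Pi^\varepsilon$ and condition on $E$.

- By Lemma 5, her expected ideal bet rises by at least $K\kappa/2=2H$.
- Every gain has absolute value at most $2qs_{\max}$. Her regret plus the first term of (5) therefore rises by at most $H$.
- The last term of (5) concerns the other pool and is unchanged.

Her expected cost falls by at least $H\Pr(E)$ under every $\pi\in\Pi_a$. This contradicts equilibrium.

**Step 4: Constructing unbiased audits.** Implement each equilibrium strategy as follows. Before seeing her index, the agent draws arms $x^{(1)},\dots,x^{(d)}$ independently, where $x^{(i)}$ has her equilibrium first-arm law for index $i$. Given index $i$, she plays $x^{(i)}$ and continues as before. This leaves the law of play unchanged.

Let $\tilde Q$ have these arms as rows. By Step 3, $\tilde Q=D(U+Y)$, where $D$ is diagonal with entries of absolute value at least $r$, and each row of $Y$ has norm at most $\zeta$. Since $\|Y\|\le\zeta\sqrt d=\varsigma/2$, the matrix $\tilde Q$ is invertible and $\|\tilde Q^{-1}\|\le2/(r\varsigma)$.

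The auditor sends $Z=d\,y\,\tilde Q^{-1}e_i$. Her index is uniform and independent of $\tilde Q$, so
$$\mathbb E[Z\mid\tilde Q]=\sum_i\langle x^{(i)},\theta\rangle\tilde Q^{-1}e_i=\theta.$$
Call the resulting profile $\sigma^*$. Its audit vectors have finite moments of all orders, and by (4) so do its penalties.

**Step 5: Returning to the real game.** By Lemma 6, any strategy of agent $a$ played against $\sigma^*_{-a}$ has the same cost as its counterpart in the ideal game. No such strategy improves on $\sigma^*_a$ there. Hence $\sigma^*$ is a Nash equilibrium. The construction preserves symmetry. □

## C Proofs of Theorems 2 and 3 and Corollary 1

These proofs use Theorem 4, which is proved independently in Appendix D.

**Proof of Theorem 3.** Take an equilibrium with unbiased audits. Agent $a$ could switch to SafeHon, so Theorem 4 gives $J_a\le\Lambda$. For $\pi\in\bigcap_a\Pi_a$, budget balance gives
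$$\sum_a\mathbb E_\pi R_a=\sum_a\mathbb E_\pi[R_a+P_a]\le M\Lambda.$$
Given an instance $\omega$, let $\pi$ put mass $1-\varepsilon$ on $\omega$, and otherwise draw $\theta\sim\mu$ with the same schedule. Then $\pi\in\Pi^\varepsilon$. Since regret is nonnegative, $(1-\varepsilon)\sum_a\mathbb E_\omega R_a\le M\Lambda$. This proves part 1.

With two pulls, Lemma 6 identifies expected costs with those of the ideal game without auditors. Steps 1 and 2 of Appendix B do not use Assumption 1, so an equilibrium exists. Theorem 4 now applies against every profile, so the argument for part 1 covers every equilibrium. □

**Proof of Theorem 2.** By symmetry, $\mathbb E_\omega R_a$ and $\mathbb E_\omega P_a$ do not depend on $a$. The penalties sum to zero. The expected regrets sum to at most $2M\Lambda$ by Theorem 3. □

**Proof of Corollary 1.** This is the revelation principle (Myerson, 1986). The principal runs PoolPay internally, together with a copy of each $\sigma_a^*$. It feeds that copy the action sets and rewards reported by $a$, and recommends the arms the copy chooses. Honest play reproduces $\sigma^*$.

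Any deviation can be reproduced in the original game by an agent who runs the copy herself and feeds it the same reports. By Theorem 1, it is unprofitable. □

## D Proof of Theorem 4

Fix an instance. The uploads of agent $a$ divide times $2,\dots,T$ into blocks. Write $S_j,B_j,m_j$ for the unrounded quantities of block $j$. Let $S_j^-$ be the part of $S_j$ that comes from non-closing steps, and put $\mathcal E=\sum_j\|m_j-\theta\|^2_{S_j}$.

**Number of blocks.** Each closing step more than doubles $\det W$. Over the whole horizon, $\det W$ grows by a factor of at most $(1+MT)^d$. There are thus at most $q-1$ closing steps and at most $q$ uploads.

**Regret.** The closing rule ensures $\det(W_{j-1}+S_j^-)\le2\det W_{j-1}$. All eigenvalues of $I+W_{j-1}^{-1/2}S_j^-W_{j-1}^{-1/2}$ are at least 1, so each is at most 2. Hence $S_j^-\preceq W_{j-1}$, and Lemma 3 applies.

Time 1 and the closing steps together cost at most $2q$. Whether a step is closing is decided before its arm is drawn, so Lemma 4 applies conditionally at every other step. Therefore
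$$\mathbb ER_a\le2q+\frac{2dT}\gamma+\frac\gamma2\,\mathbb E\sum_j\|\hat\theta_{j-1}-\theta\|^2_{S_j^-}\le2q+\frac{2dT}\gamma+\frac{2\gamma}M+3\gamma\,\mathbb E\mathcal E.\tag{6}$$

**Her own gain.** Generate the rewards of each block from a separate i.i.d. noise sequence. This does not change the law of play. Before her $j$th upload, nothing the agent plays or sends depends on the $j$th sequence.

The occurrence of block $j$, its arms, and the state met by its upload are therefore jointly independent of that sequence. Conditionally on them, $B_j\sim\mathcal N(S_j\theta,S_j)$. Applying Lemmas 1 and 2 to at most $q$ blocks gives
$$\lambda\,\mathbb EG_a\ge\tfrac\lambda4\,\mathbb E\mathcal E-1=3\gamma\,\mathbb E\mathcal E-1.\tag{7}$$

**Her share of the bill.** Gains within her pool telescope. Its final matrix has $\operatorname{tr}V\le d+MqT$. Since $q/d\le1+MT$, we have $\det V\le(1+MqT/d)^d\le(1+MT)^{2d}$. Whatever is uploaded,
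$$\sum_{a'\in g}G_{a'}=s_\theta(V,b)-s_\theta(I,0)\le\tfrac12\ln\det V+\tfrac12\le d\ell+\tfrac12.\tag{8}$$
Moreover $|g|\ge\max(2,M/3)$. She places no bet. The other pool has auditors with probability $1/K$, and each of their two ideal bets is at most $K\delta$. So the last term of (5) has expectation at most 1.

**Conclusion.** Combine Lemma 6 with (5)–(8). The terms in $\mathbb E\mathcal E$ cancel. Using $d\ell\ge1$, we obtain
$$\mathbb E[R_a+P_a]\le2q+2+\frac{2dT}\gamma+\frac{(36d\ell+20)\gamma}M\le2q+2+\Big(10+\frac{56}5\Big)d\sqrt{\frac{T\ell}M}\le\Lambda.$$
The proof with two pulls is the same, without the bet terms. □

## E Proof of Proposition 1

**Part 1.** Let $\theta$ be the parameter of $\omega$. The agent runs her original strategy on rewards simulated from $\theta$ and sends the messages it produces. Meanwhile she plays the arms that are optimal for $\theta$. Under $\omega$, the law of her penalty is unchanged and her regret is zero.

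**Part 2.** Consider the finite game in which agents choose only how to respond to the principal's messages, and pay only their expected penalties. Take a mixed equilibrium of this game. Let each agent combine it with an arm policy that minimizes $\sup_{\pi\in\Pi_a}\mathbb E_\pi R_a$ when learning alone. Such a policy exists by the compactness and continuity shown in Appendix B.

At any fixed $\theta$, a deviator's messages follow some mixed strategy of the finite game, so her expected penalty cannot fall. She could also simulate the principal and the other agents' messages without knowing $\theta$. Her arm play is therefore achievable by a solitary learner. No deviation lowers $J_a$. □

## F Limitations

**Limitations of Results.** The equilibrium $\sigma^*$ is not explicit, and may depend on the agents' beliefs and the family of schedules. SafeHon is explicit, but we do not claim that it is an exact best response. The direct mechanism of Corollary 1 needs $\sigma^*$ and communicates at every step.

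An auditor strictly prefers an arm in $N_i$, but is indifferent about the vector she reports. Realized penalties can be much larger than the regret, and their size depends on $\varepsilon$ and the initial basis.

**Limitations of Setting.** We use enforceable transfers, risk-neutral agents and Gaussian noise of known variance. Agents cannot communicate outside the mechanism. They also time their own uploads, whereas Krishnamurthy et al. (2026) use synchronized communication events.
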